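# How Many Pairwise Comparisons Are Needed When Some of Them Are False

Claude

*Autonomous unpublished manuscript*

Abstract – **The weights of $n$ criteria are to be recovered from pairwise comparisons, at most $k$ of which are false. Each pair is asked at most once, and $n\ge 2k+2$. If the true answers are exact, a questionnaire fixed in advance needs $\lceil(2k+1)n/2\rceil$ comparisons. It is shown that, when the answers are monitored in real time, the worst-case number is exactly $\lfloor(k+1)(n+2)/2\rfloor$ for $k\ge2$. For $k=1$ it is the length of the shortest binary code that has $n-1$ information bits and corrects one error. For $n\ge4k+2$, any incomplete matrix with a $(k+1)$-edge-connected graph can be corrected by $O(k+\log n)$ further comparisons. If the true answers have a known logarithmic error bound $\delta$, the same exact numbers are necessary and sufficient for a bounded error, with a non-explicit constant. An explicit procedure attains error $10\delta$ with $(k+2)n/2+O(k^3)$ comparisons.**

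Keywords – **Multi-attribute decision making, incomplete pairwise comparison matrix, false comparison, edge-connectivity, search with lies**

## I. INTRODUCTION

A pairwise comparison matrix $\mathbf A=[a_{ij}]$ is a positive $n\times n$ matrix with $a_{ji}=1/a_{ij}$. The entry $a_{ij}$ is the decision maker's estimate of the ratio $w_i/w_j$ of two unknown weights. The matrix is *incomplete* if some pairs have not been asked.

Bozóki, Fülöp and Rónyai [3,4] proved that the eigenvalue-optimal completion and the logarithmic least squares weights are unique exactly when the known entries form a connected graph. They proposed to watch the smallest attainable Perron eigenvalue while the matrix is filled in, so that misprints are noticed at once. Their paper [3] ends with three questions: how many comparisons are needed, which pairs should be chosen, and how one should react to a jump of inconsistency.

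Inconsistency thresholds [2] and filling sequences [15] have since been obtained by simulation; see the survey [8]. An adaptive rule for finding the best alternative is given in [5]. Recovery from corrupted comparisons on a given graph is studied in [6] for random corruptions, and in [1] for adversarial corruptions of Bradley–Terry–Luce data.

Questioning with a bounded number of lies is the subject of Rényi–Ulam games [13,14]. The closest earlier result is due to DePavia, Medrano Martín del Campo and Tani [9]. For splitting $n$ items into two clusters by same-cluster questions with at most $k$ lies, they prove that the optimal number of questions lies between
$$(k+1)n/2+k\qquad\text{and}\qquad (k+1)(n-1)+k. \tag{1}$$
The upper bound repeats each question of a spanning tree until $k+1$ answers agree, and it also applies to ratios. Repetition, however, does not help against a decision maker who would repeat the same mistake.

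The aim of this paper is to answer the three questions of [3] in the worst case, when at most $k$ answers are false and no pair is asked twice. The optimal number of comparisons is determined for all $k\ge1$ and $n\ge2k+2$; for smaller $n$ even the complete matrix is insufficient. For $k\ge2$, correcting the false answers turns out to cost at most $k+1$ comparisons more than merely detecting their presence.

## II. METHODOLOGY

### Graph representation

Put $x_i=\log w_i$ and $b_{ij}=\log a_{ij}=-b_{ji}$. An answer is *true* if $b_{ij}=x_i-x_j$. At most $k$ answers are *false*, and these may be arbitrary. Approximately true answers are treated in Theorems 4 and 5.

Theorems 1–3 use addition only, so the $x_i$ and $b_{ij}$ may lie in any abelian group $\Gamma\ne\{0\}$. The weighting problem is the case $\Gamma=\mathbb R$. Vectors that differ by a constant are identified.

A *strategy* is a deterministic rule that chooses the next unasked pair from the previous answers. Let $Q(n,k)$ be the least number of comparisons with which some strategy always determines $x$.

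The pairs asked so far form a graph $G$ on $V=\{1,\dots,n\}$. The *cut* $\partial S$ consists of the edges leaving $S\subset V$. It is *nontrivial* if both sides have at least two vertices.

### Feasible vectors

A vector $y$ *violates* the edge $ij$ if $y_i-y_j\ne b_{ij}$. Let $\nu(y)$ be the number of violated edges, and let $\ell=\min_y\nu(y)$. For $\Gamma=\mathbb R$, the eigenvalue bound of [3] exceeds $n$ exactly when $\ell>0$.

The vector $y$ is *feasible* if $\nu(y)\le k$. The weights are determined when only one vector is feasible. Following the usual bookkeeping of liar games [13], define the *credit* of $y$ and the *total credit* by
$$L(y)=(k+1-\nu(y))_+,\qquad W=\sum_y L(y).$$

Two vectors $x,y$ *differ on* the pair $ij$ if $x_i-x_j\ne y_i-y_j$. Let $\Delta(x,y)$ be the set of edges of $G$ on which they differ. These are the edges between distinct level sets of $y-x$, and
$$|\Delta(x,y)|\le\nu(x)+\nu(y). \tag{2}$$
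Let $F$ be the set of edges violated by $x$. If $f=|F\cap\Delta(x,y)|$ and $y$ satisfies $a$ edges of $F$, then $a\le f$ and
$$\nu(y)=|F|-a+|\Delta(x,y)|-f. \tag{3}$$
The vector $y$ is a *shift of $x$ at $u$* if it is obtained by changing $x_u$ alone.

Remark. The standard minimum distance argument settles questionnaires fixed in advance. By (2), a $(2k+1)$-edge-connected graph suffices. If a cut has at most $2k$ edges, its answers can be divided between two vectors so that both remain feasible. Hence exactly $\lceil(2k+1)n/2\rceil$ comparisons are needed, and Harary's graphs [11] attain this for $n\ge2k+2$. For $2\le n\le2k+1$ the complete matrix is insufficient. In the same way, the presence of false answers is always detected exactly when $G$ is $(k+1)$-edge-connected.

Lemma 1: Let $n\ge2k+2$.

(a) If $W$ is finite, then $W-1$ further comparisons suffice.

(b) If all feasible vectors are shifts of one another at $z$, it suffices to raise the degree of $z$ to $2k+1$.

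Proof: Two distinct feasible vectors differ on at least $n-1\ge2k+1$ pairs. By (2), one of these pairs is unasked, and asking it decreases $W$. This proves (a). Part (b) follows directly from (2). ∎

### Admissible graphs

Let $k\ge2$. A nontrivial cut with exactly $2k$ edges is called *tight*. For a set $F$ of edges, a vertex is *heavy* if it meets more than half of $F$. Let $h(F)$ be the number of heavy vertices and $t(F)$ the number of tight cuts containing $F$.

A graph on at least four vertices is *admissible* if:

- (A1) all degrees are at least $k+1$, and every nontrivial cut has at least $2k$ edges;
- (A2) $t(F)+h(F)\le\min\{4,k+1\}$ for every set $F$ of $k$ edges contained in a tight cut.

Two heavy vertices together meet at least $|F|+1$ ends of edges of $F$. Hence they are joined by an edge of $F$, and each meets exactly $(|F|+1)/2$ edges of $F$.

Lemma 2: Let $G$ be admissible. Let $\nu(x)=\ell$, and let $F$ be the set of edges violated by $x$.

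(i) If every other feasible vector is a shift of $x$, then $W\le k+2$ for $\ell=1$, and $W\le k+1$ for $\ell\neq1$.

(ii) Otherwise $\ell=k$, the set $F$ lies in a tight cut, and $W\le1+t(F)+h(F)$.

In particular, $W\le k+2$ always holds, and $W\le k+1$ if $\ell\ge2$ and $k\ge4$.

Proof: Let $f_u$ be the number of edges of $F$ at $u$. Suppose that $a_c$ of them are satisfied when $x_u$ is changed by $c\neq0$. Then $\sum_c a_c=f_u\le\ell$. By (3), the credit of this shift is at most
$$(a_c+f_u-\ell)_+. \tag{4}$$
So the shifts at $u$ have total credit at most $(2f_u-\ell)_+$, which is positive only if $u$ is heavy.

A single heavy vertex contributes at most $\ell$. If there are $s\ge2$ heavy vertices, each contributes at most $1$, and $\ell\ge\binom s2$. Then $s\le\ell$ unless $s=2$ and $\ell=1$. Adding $L(x)=k+1-\ell$ proves (i).

Now let $y\ne x$ be feasible and not a shift of $x$. The size of $\Delta(x,y)$ is half the sum of the sizes of the cuts around the level sets of $y-x$. By (A1), it is at least $2k+2$ if there are four or more level sets. With three level sets, one of the cuts is nontrivial, so the size is at least $2k+1$. Both cases contradict (2).

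Hence $y=x+c\mathbf 1_S$ with $\partial S$ nontrivial, and equality holds in (2). Thus $\partial S$ is tight, $\ell=k$, $F\subset\partial S$, and $y$ satisfies all of $F$. The cut therefore determines $y$.

Moreover, all edges of $F$ at a given vertex are satisfied by the same shift of that vertex, namely by $c$ or $-c$ according to its side. By (4), a heavy vertex has at most one feasible shift and the other vertices have none. Every feasible vector has credit $1$, which proves (ii). ∎

Lemma 3: Let $k\ge2$ and $n\ge2k+2$.

(a) If $(k+1)n$ is even, there is a $(k+1)$-regular admissible graph on $n$ vertices.

(b) If $(k+1)n$ is odd and $k\ge4$, there is an admissible graph on $n$ vertices with one degree $k+2$ and all other degrees $k+1$.

(c) For $k=2$, the graph $K_4$ is admissible too. In $K_4$ and in the graphs constructed for (a), the sum in (A2) is at most $2$. The only exception is the cube, used for $n=8$, when $F$ consists of two edges of the same direction.

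Proof: Put $r=k+1$.

*Counting cuts around an edge.* Assume (A1), and assume that $G$ is triangle-free if $k=2$ and that no two triangles share an edge if $k=3$. Let $F$ be as in (A2), so that $F$ is bipartite and $h(F)\le2$. Let $t_0(F)$ count the tight cuts $\partial\{u,w\}$ containing $F$. For such a cut, $uw$ is an edge outside $F$, both ends have degree $r$, and $\{u,w\}$ meets every edge of $F$.

If $F$ is a star, then $h=1$. Its center belongs to $\{u,w\}$, and so $t_0\le1$.

Otherwise $F$ contains two disjoint edges, and $\{u,w\}$ consists of one end of each. Hence $t_0\le4$. For $k\le3$ we have $t_0\le2$, since three such edges $uw$ would give two triangles with a common edge. For $k=2$ there is no heavy vertex. For $k\ge4$, a heavy vertex meets at least three edges of $F$ and thus lies in every $\{u,w\}$, which gives $t_0\le2$.

In all cases
$$t_0(F)+h(F)\le4,\qquad\text{and}\qquad t_0(F)+h(F)\le2\ \text{ if }k=2. \tag{5}$$

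Call a graph *strong* if its degrees are at least $r$, every cut with at least three vertices on each side has at least $2r-1$ edges, and it is triangle-free when $r\le4$. A strong graph satisfies (A1) and has $t=t_0$. By (5) it is admissible.

*Initial graphs.* In a triangle-free $r$-regular graph, a set of $s$ vertices has a cut of at least $rs-2\lfloor s^2/4\rfloor$ edges. It follows that $K_{r,r}$ is strong for $r\ge3$, and that $K_{5,5}$ minus a perfect matching is strong for $r=4$. The Petersen graph has girth five, so its sets of $3,4,5$ vertices have cuts of at least $5,6,5$ edges. It is strong for $r=3$.

*Adding vertices.* The classical operation of *pinching* a matching deletes its edges and joins their ends to a new vertex. Start from a strong $r$-regular graph.

- If $r$ is even, pinch $r/2$ edges into a vertex $z$.
- If $r$ is odd, split a matching of $r-1$ edges into two halves, pinch them into $z$ and $z'$, and add the edge $zz'$.
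- For (b), pinch $(r-1)/2$ edges into $z$ and join $z$ to one further vertex.

For $r\ge5$, a matching of $r-1$ edges exists by Vizing's theorem, because there are at least $r^2$ edges.

For $r\le4$, two edges are pinched, and they are chosen to form an induced matching. This keeps the graph triangle-free. By [7], a graph of maximum degree $r$ without an induced matching of two edges has at most $5r^2/4$ edges. So the choice is possible for $r=3$, $n\ge10$ and for $r=4$, $n\ge11$. In $K_{5,5}$ minus the edges $a_ib_i$, take $a_1b_2$ and $a_2b_1$.

The new graph is strong. Indeed, a cut with at least three old vertices on each side is at least as large as the corresponding old cut. Any other cut to be checked has a side of three or four vertices.

- Three vertices give at least $3r-6\ge2r-1$ edges if $r\ge5$, and at least $3r-4\ge2r-1$ edges if $r\le4$.
- A side of four vertices contains $z$ and $z'$, which have no common neighbor. It spans at most four edges, and at most three if $r=3$. Its cut has at least $4r-8\ge2r-1$ edges if $r\ge5$, and at least $6$ if $r=3$.

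Starting from $K_{r,r}$ for $r\ge5$, and from the two graphs on ten vertices for $r\le4$, this covers everything except $(k,n)=(2,8)$ and $(3,9)$.

*The remaining graphs.* The cube satisfies (A1) for $k=2$. Its tight cuts are the cuts around edges and the three direction classes, so (5) applies as claimed. In $K_4$, two adjacent edges have $t=h=1$, and two disjoint edges have $t=2$, $h=0$.

For $(k,n)=(3,9)$, join residues modulo $9$ that differ by $\pm1$ or $\pm3$. There are exactly three triangles. They are disjoint, and each vertex has one neighbor in each of the other two. Four vertices span at most four edges. Thus (A1) holds, and the tight cuts surround edges or triangles.

By (5), only sets $F\subset\partial T$ with $T$ a triangle need checking, and it suffices to show $t(F)\le2$. If $F$ is a matching, then $t_0=0$ and $F$ lies in the cuts of at most two triangles. Otherwise $F$ consists of two edges at some $u\in T$ and one edge at another $v\in T$. Then the only tight cuts containing $F$ are $\partial T$ and $\partial\{u,v\}$. ∎

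## III. RESULTS

Theorem 1: If $k\ge2$ and $n\ge2k+2$, then
$$Q(n,k)=\left\lfloor\frac{(k+1)(n+2)}2\right\rfloor .$$
There is an optimal strategy in which all but at most $k+2$ questions are fixed in advance. The lower bound holds even if questions may be repeated.

Proof: Put $m=\lfloor(k+1)n/2\rfloor$. The claimed value is $m+k+1$.

*Lower bound.* The first case below is the argument of [9], and the second gains one more comparison. Fix $c\ne0$ in $\Gamma$. Answer $0$ to the first $m-1$ questions, and let $uv$ be the next one.

Suppose that some vertex $z$ has degree at most $k$ even after $uv$ is added. Answer $0$, and from then on answer according to $c\mathbf 1_z$. Both this vector and $0$ are feasible after $k$ more questions.

Otherwise the graph is $(k+1)$-regular. Answer $b_{uv}=c$. The vectors $0$, $c\mathbf 1_u$ and $-c\mathbf 1_v$ have credits $k,1,1$, and on every pair two of them agree. While all three are feasible, answer according to two that agree. Afterwards, answer according to a survivor of credit $1$.

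The sum of the three credits drops by at most one per question. If it is at least $3$ before a question, at least two vectors survive that question. Since it starts at $k+2$, two vectors are feasible after $k$ more questions.

*Upper bound, $(k+1)n$ even.* Ask the $m$ edges of the graph of Lemma 3(a). Lemma 2 gives $W\le k+2$, so Lemma 1 finishes with $k+1$ questions.

*Upper bound, $(k+1)n$ odd and $k\ge4$.* Take the graph of Lemma 3(b), which has $m+1$ edges. Let $p$ be the vertex of degree $k+2$, and let $z$ be a neighbor of $p$.

At least $k+1$ other vertices are not adjacent to $z$. They receive at most $k(k+1)+1<(k+1)^2$ edges from the neighbors of $z$, so two of them are joined by an edge $ab$. Ask all edges except $ab$ and $zp$. It must be shown that $k+2$ further questions suffice.

The vertices $a,b,z$ now have degree $k$ and are pairwise non-adjacent. The other degrees are $k+1$. Nontrivial cuts have at least $2k-2\ge k+2$ edges. Hence two distinct vectors differ on at least $k$ edges, and they are shifts of each other if they differ on at most $k+1$.

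The following observation is used twice. Suppose that $x$ violates exactly one edge, and that both ends of this edge have degree at least $k+1$. By (2) and (3), the only other feasible vectors are one shift at each end, of credit at most $1$. Then $W\le k+2$, and $k+1$ questions suffice.

- Let $\ell\ge2$. Ask both omitted edges. Lemma 2 gives $W\le k+1$, so $k$ more questions suffice.
- Let $\ell=1$, and let $x$ violate only $uv$. At most one of $u,v$ has degree $k$. Ask one omitted edge so that both degrees are at least $k+1$. If $x$ satisfies the answer, the observation applies. If not, then $\ell\ge2$, since every other vector already had at least $k-1$ violations. Ask the other omitted edge and finish as in the first case.
- Let $\ell=0$, and let $x$ violate nothing. Ask $ab$. If $x$ violates the answer, the observation applies. If not, only shifts at $z$ remain, and Lemma 1(b) finishes with $k+1$ questions.

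*Upper bound, $k=2$ and $n\ge7$ odd.* Let $H$ be the cubic admissible graph on $n-3$ vertices from Lemma 3. Choose a path with three edges in $H$; in the cube, let them have three different directions. Subdivide these edges by new vertices $z_1,z_2,z_3$, and ask the resulting $m-1$ edges. It must be shown that four further questions suffice.

Adding the two answers along each subdivided edge gives answers on $H$, with the same $\ell$. The restriction to $H$ of a feasible vector is feasible for these answers. If a restriction satisfies a subdivided edge, one value of the middle vertex causes no violation. If it violates the edge, two values cause one violation. All other values cause two violations.

*Case $\ell=0$.* The restriction is unique. The feasible vectors are the vector $x$ without violations and its shifts at $z_1,z_2,z_3$, of credit $1$. Ask $z_1z_2$. If $x$ satisfies the answer, only shifts at $z_3$ remain, and Lemma 1(b) applies. If not, then $W=2+1+1$. In both cases three more questions suffice.

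*Case $\ell=2$.* All further answers are true. By Lemmas 2 and 3(c), there are at most three feasible restrictions, or there are four and each violates at most one subdivided edge.

Any two restrictions differ on an unasked pair of vertices of $H$. For $H=K_4$, this holds because the subdivided path is a spanning tree of unasked pairs. For larger $H$, they differ on at least five pairs, at most four of which are edges of $H$.

Thus two questions, or three in the exceptional situation, determine the restriction. The middle vertex of each violated subdivided edge is then compared with a non-adjacent vertex of $H$. The total is at most four.

*Case $\ell=1$.* Let $\bar x$ violate only the edge $uv$ of $H$. By Lemma 2 and (4), the other feasible restrictions are a shift $\bar u$ at $u$ and a shift $\bar v$ at $v$, both satisfying $uv$. The restriction $\bar u$ has $2^j$ feasible extensions, each of credit $1$, where $j$ is the number of subdivided edges at $u$ other than $uv$. The same holds for $\bar v$.

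Suppose first that $uv$ is not subdivided. Then $\bar x$ has one feasible extension $x$, of credit $2$. The two inner vertices of the path are joined by a subdivided edge, so we may assume that $v$ meets at most one subdivided edge. Ask an unasked pair $uw$ with $w\in V(H)\setminus\{u,v\}$.

- If the answer contradicts $\bar u$, then $W\le2+2$, and three more questions suffice.
- Otherwise only $x$ and at most four extensions of $\bar u$ remain, all of credit $1$. If there are four extensions, compare one of the two middle vertices next to $u$ with a non-adjacent vertex of $H$. This removes at least two of them. Now $W\le3$, and two more questions suffice.

Suppose finally that $uv$ is subdivided by $z$. Each of $\bar u,\bar v$ has at most two feasible extensions. The restriction $\bar x$ has two extensions of credit $2$: the vector $x^u$ satisfying $uz$ and the vector $x^v$ satisfying $zv$. Its other feasible extensions are shifts of these at $z$, of credit $1$.

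Ask $zw$ with $w\in V(H)\setminus\{u,v\}$. On this pair, the extensions of $\bar v$ agree with $x^u$, and those of $\bar u$ agree with $x^v$.

- If the answer agrees with neither $x^u$ nor $x^v$, then $W\le3$.
- Otherwise, by symmetry, let it agree with $x^u$. There remain $x^u$ with credit $2$, $x^v$ with credit $1$, and the extensions of $\bar v$. Ask $uv$, on which $x^u$ and $x^v$ agree with each other and differ from $\bar v$. Every answer leaves $W\le3$.

Two more questions finish the proof. ∎

Example. Let $n=6$ and $k=2$. The questionnaire $K_{3,3}$ might produce

$$\mathbf C=\begin{pmatrix}1&*&*&1/2&4&8\\ *&1&*&1&2&4\\ *&*&1&1/2&1&2\\ 2&1&2&1&*&*\\ 1/4&1/2&1&*&1&*\\ 1/8&1/4&1/2&*&*&1\end{pmatrix}.$$

Up to scaling, the feasible weight vectors are $(8,4,2,4,2,1)$, $(2,4,2,4,2,1)$ and $(8,4,2,16,2,1)$, with credits $2,1,1$. The answer $a_{12}=2$ would remove the second vector. If it is followed by $a_{45}=8$, the other two have credit $1$, and $a_{46}$ decides between them. Twelve comparisons are used, whereas a fixed questionnaire needs all fifteen.

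Remark. Taking $\Gamma=\mathbb Z_2$ gives a strategy for the two-cluster problem of [9]. For $k\ge2$ and $n\ge2k+2$, it reduces the gap in (1) to at most one question.

The case of a single false answer is different. It is governed by the redundancy of the Hamming code [10].

Theorem 2: If $n\ge4$, then $Q(n,1)=n-1+\rho$, where $\rho$ is the least positive integer with $2^\rho\ge n+\rho$.

Proof: *Upper bound.* Since $\sum_{i=1}^{\rho-1}(2^{\rho-i}-1)=2^\rho-\rho-1\ge n-1$, there are integers $s_1,\dots,s_p$ with $p<\rho$ and
$$2\le s_i\le2^{\rho-i},\qquad s_1\ge4,\qquad \sum_i(s_i-1)=n-1 .$$
First ask a cycle of length $s_1$, regarded as a closed path from vertex $1$. In step $i\ge2$, ask a path of $s_i$ edges that joins two distinct old vertices through $s_i-1$ new ones. While no inconsistency appears, every edge lies on a consistent cycle, so all answers are true. If none ever appears, $n-1+p$ questions are used.

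Suppose that the first inconsistency appears in step $i$. The false answer is on the last path, and it is located by bisection. Compare a middle vertex of the current segment with a non-adjacent vertex that has already occurred and is not interior to the segment. The value of the latter vertex is known, so the answer shows which half contains the false edge.

Such a partner exists, because the middle vertex has so far been compared only with its two neighbors. An end of the segment serves if the segment has at least three edges. Any fourth vertex serves if it has two.

Bisection takes at most $\rho-i$ questions, and each unused vertex then needs one. The total is at most $n-1+\rho$.

*Lower bound.* Let a strategy use at most $n-1+\sigma$ questions, and give it only zero answers. Its final graph is connected and has no bridge. Suppose that the $i$-th question asked within a component puts $s_i-1$ former bridges on a cycle. Then $i\le\sigma$ and $\sum_i(s_i-1)=n-1$.

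Now answer this $i$-th question by $c\ne0$ instead. Let $C$ consist of the new edge and those $s_i-1$ former bridges. For each $e\in C$, the answers other than $e$ are consistent. All edges of $C$ lie on an inconsistent cycle $Z$.

Answer later questions between different components by $0$. For a question within a component, each hypothesis "$e$ is the false edge", $e\in C$, predicts an answer. There are at most two different predictions. This is clear outside the component of $Z$. Inside it, join both vertices to $Z$ by paths that use no edge of $Z$; the prediction depends only on which of the two resulting arcs avoids $e$. Give the more frequent prediction, and keep in $C$ only the edges that predicted it.

At the end the graph must be connected and $|C|=1$. Hence $i+\log_2s_i\le\sigma$ for every $i$, and
$$n-1\le\sum_{i=1}^{\sigma}(2^{\sigma-i}-1)=2^\sigma-\sigma-1. \qquad∎$$

The next theorem applies when some comparisons have already been made on an arbitrary graph $G$. Let $\alpha(G)$ be the least number of missing pairs whose addition makes $G$ $(k+1)$-edge-connected.

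Theorem 3: Let $k\ge1$ and $n\ge4k+2$. In the worst case over all answers, the optimal number of further comparisons is at least $\alpha(G)$ and at most $\alpha(G)+O(k+\log n)$, with an absolute implied constant.

Proof: If all answers are zero, the final graph must be $(k+1)$-edge-connected. This gives the lower bound. For the upper bound, first make the graph $(k+1)$-edge-connected.

The number $N$ of feasible vectors is bounded by Karger's contraction argument [12]. Build a spanning tree by repeatedly choosing a uniformly random edge between two different current components. With $s$ components there are at least $s(k+1)/2$ such edges. So a given feasible vector satisfies the whole tree with probability at least
$$\prod_{s=2}^n\Big(1-\frac{2k}{s(k+1)}\Big)\ge\frac1{k+1}\prod_{s=3}^n\Big(1-\frac2s\Big)=\frac1{(k+1)\binom n2}.$$
The tree determines the vector, so $N\le(k+1)\binom n2$.

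Exponential weights are used next, as is customary in liar games [13,14]. Suppose that at least two vectors are feasible. Give each feasible $y$ a probability $\mu(y)$ proportional to $2^{L(y)}$, and let $\mu^*$ be the largest probability. Draw $y,y'$ independently from $\mu$. Then
$$P(y\ne y')\le1-\mu^{*2}\le2(1-\mu^*). \tag{6}$$

We claim that $y$ and $y'$ differ on some fixed pair $uv$ with probability at least $(1-\mu^*)/3$. This is clear if, for some pair, no value of $y_u-y_v$ has probability above $2/3$.

Otherwise every pair has such a dominant value. Three events of probability above $2/3$ intersect, so the dominant values are consistent on every triad. They are therefore the differences of a vector $x$, which need not be feasible. Let $F$ be the set of edges violated by $x$. For feasible $y\ne x$, formula (3) gives
$$k\ge\nu(y)\ge|F|+(k+1)-2f.$$
So $F$ is nonempty, and $y$ differs from $x$ on more than half of it. By averaging, there is $uv\in F$ on which $y$ differs from $x$ with probability $q\ge(1-\mu^*)/2$. Since $q<1/3$, the vectors $y,y'$ differ on $uv$ with probability at least $2q(1-q)\ge2(1-\mu^*)/3$. The claim follows.

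Two feasible vectors that differ on $uv$ differ on at least $n-1$ of the $2n-3$ pairs meeting $\{u,v\}$. By (2), at least $n-1-2k\ge n/2$ of those pairs are unasked. Hence $y,y'$ differ on some fixed unasked pair with probability at least $(1-\mu^*)/12$. By (6), this is at least $P(y\neq y')/24$. Ask that pair.

Let $\Psi=\sum2^{L(y)+L(y')}$, summed over ordered pairs of distinct feasible vectors. Whatever the answer is, each term whose two vectors differ on the question is at least halved. So $\Psi$ is multiplied by at most $47/48$. Initially $\Psi\le N^24^{k+1}$, and $\Psi\ge1$ while two vectors are feasible. Therefore $O(k+\log n)$ questions suffice. ∎

Remark. Neither term in $O(k+\log n)$ can be dropped. A $(k+1)$-regular admissible graph needs $k+1$ further questions by Theorem 1. For $k=1$, a cycle on $n$ vertices needs $\lceil\log_2n\rceil$ by the proof of Theorem 2.

Decision makers are not exactly consistent even when they make no misprint. From now on $\Gamma=\mathbb R$, a tolerance $\delta>0$ is known, and an answer counts as true if
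$$|b_{ij}-(x_i-x_j)|\le\delta .$$
At most $k$ answers fail this condition. The *error* of an estimate $\hat x$ is $\max_{i,j}|(\hat x_i-\hat x_j)-(x_i-x_j)|$.

Theorem 4: Let $k\ge1$ and $n\ge2k+2$. There is a constant $C(n,k)$ such that, for every $\delta>0$, some strategy guarantees error at most $C(n,k)\,\delta$ with $Q(n,k)$ comparisons. With fewer comparisons, no finite error bound can be guaranteed.

Proof: A strategy with error at most $E$ solves the exact problem over $\Gamma=c\mathbb Z$ for any $c>2E$. The second statement thus follows from Theorems 1 and 2.

For the first statement, rescale so that $\delta=1$. For each $C\in\mathbb N$, consider the game of $Q(n,k)$ questions in which the respondent wins if two vectors remain such that:

- each fits all but at most $k$ answers within $1$;
- their differences on some pair are more than $C$ apart.

The game has finite length, so one player has a winning strategy. If the questioner wins for some $C$, any vector that fits all but at most $k$ answers within $1$ is a suitable estimate.

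Suppose instead that the respondent wins for every $C$. Take a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Let $\Gamma$ be the group $\mathbb R^{\mathbb N}$ modulo the sequences that are bounded on some member of $\mathcal U$.

Play all the games simultaneously, choosing the questions by the strategy of Theorem 1 or 2 over $\Gamma$. The sequence of answers to a question is read as one element of $\Gamma$. If the strategy stops early, or if no vector is feasible, continue with arbitrary unasked pairs.

Game $C$ ends with two witnesses $x^C,y^C$. Their sets of exceptional answers and the pair on which they are far apart range over a finite set. These are therefore constant on a member of $\mathcal U$. The sequences $(x^C)$ and $(y^C)$ then define two distinct feasible vectors over $\Gamma$, a contradiction. ∎

This proof gives no value for $C(n,k)$. For $k\ge2$, an absolute constant can be bought with at most $n/2+O(k^3)$ additional comparisons.

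Theorem 5: Let $k\ge1$ and $n\ge2k+2$. Error at most $10\delta$ can be guaranteed in two batches: $\lceil(k+2)(n-1)/2\rceil$ comparisons fixed in advance, followed by at most $k^2(k+2)$ more.

Proof: Compare criterion $1$ with all the others. Among the others, ask a graph whose degrees are all $k$, except possibly one degree $k+1$. For an edge $ij$ of this graph, flag $i$ and $j$ if
$$|b_{ij}+b_{j1}-b_{i1}|>3\delta. \tag{7}$$
Such a triad contains a false answer. One false answer causes at most $k+2$ vertices to be flagged, so at most $k(k+2)$ are flagged in all.

Put $\hat x_1=0$, and put $\hat x_i=b_{i1}$ for unflagged $i$. Among the $k+1$ or more edge-disjoint paths of length at most two from $i$ to $1$, one contains only true answers. Its sum is within $2\delta$ of $x_i-x_1$ and within $3\delta$ of $b_{i1}$. So $\hat x_i$ is within $5\delta$ of $x_i-x_1$.

For flagged $i$, at most $k$ new comparisons provide $2k+1$ such paths. Let $\hat x_i$ be the median of their sums. At least $k+1$ of the sums are within $2\delta$ of $x_i-x_1$, and hence so is the median. Every difference is thus estimated within $10\delta$. ∎

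## IV. DISCUSSION

In the model of at most $k$ false answers with $n\ge2k+2$, the questions of [3] can be answered as follows.

1. *The number of comparisons.* It is given by Theorems 1 and 2, and by Theorem 4 it is also the threshold for bounded error under a tolerance. When $n$ and $k$ are large, real-time monitoring saves almost half of the comparisons.

| $(n,k)$ | $Q(n,k)$ | Fixed questionnaire | Complete matrix |
|---|---|---|---|
| $(9,1)$ | 12 | 14 | 36 |
| $(9,2)$ | 16 | 23 | 36 |
| $(9,3)$ | 22 | 32 | 36 |
| $(20,4)$ | 55 | 90 | 190 |

2. *The choice of pairs.* For $k\ge2$ and $(k+1)n$ even, any $(k+1)$-regular admissible graph is an optimal first questionnaire. For $n\ge4k+2$, every $(k+1)$-edge-connected graph with the fewest edges is optimal up to $O(k+\log n)$ questions.

3. *The reaction to inconsistency.* No entry has to be asked again. With exact true answers, a few new pairs that separate the remaining feasible vectors are enough. With a tolerance, (7) is an explicit alarm threshold that is never exceeded by a triad of true answers.

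The results assume that $k$ is known and that answers are not restricted to a finite scale. The best constant $C(n,k)$ in Theorem 4 and the optimal number of comparisons under random misprints are not determined here.

## V. CONCLUSION

The worst-case number of pairwise comparisons needed to recover $n$ weights despite at most $k$ false answers has been determined for every $k\ge1$ and $n\ge2k+2$. For $k\ge2$ it equals $\lfloor(k+1)(n+2)/2\rfloor$. It is attained by a nearly regular questionnaire followed by at most $k+2$ adaptive questions.

Connectedness of the graph is the condition for unique weights [3]. In the presence of false answers, a questionnaire fixed in advance must be $(2k+1)$-edge-connected. With real-time feedback and $n\ge4k+2$, $(k+1)$-edge-connectivity is enough, at the price of $O(k+\log n)$ further comparisons.
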